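# A Rounding Error Analysis of GCRO-DR and Flexible GCRO-DR: The Stabilizing Role of Harmonic Ritz Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recycling methods GCRO-DR and FGCRO-DR carry a relation $AZ=C$ from cycle to cycle, and from one right-hand side to the next, without recomputing it. Each restart multiplies the error in this relation by a matrix whose norm may exceed one. We show that, when harmonic Ritz vectors are retained, the product of these matrices telescopes into a product of contractions between two small matrices. For a single system in which only the products with $A$ are inexact, FGCRO-DR then obeys the error bound of FGMRES-DR, up to a factor measuring stagnation at the last step of a cycle. This holds for every matrix and every variable preconditioner. In floating point arithmetic we obtain a bound that is linear in the number of cycles and otherwise involves only condition numbers of individual cycles. The bound is a priori if the preconditioner is nearly fixed, the basis is kept orthogonal, and the field of values of the preconditioned matrix excludes the origin. The limiting backward error of each system is then of order $u/(1-\rho)$, where $u$ is the unit roundoff and $\rho$ the reduction factor per cycle, over a total number of cycles proportional to $1/u$. In contrast, four other restarting rules amplify errors exponentially on sequences of $3\times3$ systems that satisfy the field of values condition.

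**Key words.** flexible Krylov subspace methods, deflated restarting, subspace recycling, harmonic Ritz vectors, rounding errors

**AMS subject classifications.** 65F10, 65G50

## 1. Introduction

Deflated restarting reduces the loss of information in restarted GMRES by retaining approximate eigenvectors. Morgan's GMRES-DR [13] retains harmonic Ritz vectors, and FGMRES-DR [9] extends it to variable preconditioners. Parks et al. [16] combined the same vectors with de Sturler's GCRO [5]. The resulting method, GCRO-DR, can also pass its subspace from one linear system to the next, and it is a standard method for sequences of systems; see the survey [18]. Carvalho, Gratton, Lago, and Vasseur [4] introduced the flexible version FGCRO-DR, which defines harmonic Ritz vectors through an auxiliary basis $W_m$. They proved that it is algebraically equivalent to FGMRES-DR under a collinearity condition, which holds for a fixed preconditioner.

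These results concern exact arithmetic. The behavior in finite precision is well understood for GMRES [7, 15], FGMRES [1], and GCR [12], and a general framework is given in [2]. An ordinary restart is benign because it discards the basis together with its errors. A deflated restart keeps both. Röllin and Fichtner [17] studied a loss of accuracy in GMRES-DR and proposed a remedy, and GCRO-DR has been used in low precision in [14]. To our knowledge, however, no bound is available on the accumulation of errors over the cycles of GCRO-DR or FGCRO-DR.

Algebraic equivalence does not supply such a bound. GMRES-DR restarts by multiplying its basis by a matrix with orthonormal columns. As in the Krylov–Schur method [19], this cannot amplify earlier errors. GCRO-DR uses a nonorthogonal transformation, and the natural estimate is a product of one condition number per cycle. When only the right-hand side changes, the relation $AZ=C$ is normally not recomputed [4, section 4.3], so this product extends over the entire sequence.

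In this paper we show that the exponential growth is real for several restarting rules, and that harmonic Ritz vectors remove it. The contributions are threefold.

First, we find that the matrix $V_k^HW_k$, which appears in [4, section 4.1.1] in a discussion of cost, turns every restart into a contraction (Lemma 3.1). For a single system with inexact products, the error bounds of FGCRO-DR and FGMRES-DR then differ by a factor $2/c$, where $c$ is the smallest final Givens cosine of a cycle (Theorem 3.4). No collinearity condition is needed.

Second, we give a floating point analysis that covers arbitrary sequences of right-hand sides. For a general variable preconditioner the bound contains computed condition numbers (Theorem 3.6). For a nearly fixed preconditioner and an accurately orthogonalized basis, the only computed quantity left is the norm of one $k\times k$ inverse. Even this is bounded a priori when the field of values excludes the origin (Theorem 3.7). Under these assumptions we deduce the limiting accuracy of the method and, for a single system, a finite precision form of its equivalence with GMRES-DR.

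Third, we show that the choice of vectors is essential (Theorem 4.2). Errors can grow exponentially along a sequence of systems if one retains the last correction or a Ritz vector. The same happens if the basis $W_m$ of [4] is replaced by either of the two other bases available in the algorithm.

Section 2 recalls the method and states the model of rounding errors. Section 3 contains the analysis, section 4 treats other restarting rules, and section 5 concludes.

## 2. Flexible GCRO with deflated restarting

### 2.1. General setting

**Notation.** The Euclidean and spectral norms are written $\|\cdot\|$. The Moore–Penrose inverse of $G$ is $G^\dagger$, and $\kappa(G)=\|G\|\|G^\dagger\|$. The matrix $\bar I$ is the identity of order $\ell$ with a zero row appended, and $\mathcal K_\ell(B,v)=\operatorname{span}\{v,\dots,B^{\ell-1}v\}$.

**Setting.** We solve one or several systems $Ax=b$ with the same nonsingular $A\in\mathbb C^{n\times n}$. Cycles are numbered consecutively through all the systems. Between cycles the method holds $Z,C,W\in\mathbb C^{n\times k}$ and $\Lambda\in\mathbb C^{k\times k}$, which in exact arithmetic satisfy

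$$AZ=C,\qquad C^HC=I,\qquad \Lambda=C^HW .$$

These are $Z_k$, $V_k$, $W_k$, and $V_k^HW_k$ in [4]. We call them the *state*. The state after cycle $j$ has subscript $j$; within one cycle we mark the new state by a prime. The initial state is empty. The dimension $k\ge1$ of later states and the number $\ell\ge 1$ of Arnoldi steps may vary, and $m=k+\ell$. A subscript $m$ or $m+1$ always denotes a basis of the current cycle.

**Breakdown.** We assume that the matrix $\bar H$ below has full column rank, and that a cycle stops at the first zero subdiagonal entry, if there is one.

### 2.2. Algorithm

**Algorithm 1.** One cycle of FGCRO-DR, for the current system or a new one.

1. Set $r=b-Ax$, and normalize $(I-CC^H)r$ to obtain $v_1$.
2. Perform $\ell$ flexible Arnoldi steps with $(I-CC^H)A$ and $z_p=\mathcal M_p(v_p)$. Put $\hat Z=[z_1,\dots,z_\ell]$, $\hat V=[v_1,\dots,v_\ell]$, and $\hat V_+=[\hat V,v_{\ell+1}]$, so that $A\hat Z=C\Gamma+\hat V_+\bar H$.
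3. Set $Z_m=[Z,\hat Z]$, $W_m=[W,\hat V]$, $V=V_{m+1}=[C,\hat V_+]$, and
$$G=\begin{bmatrix}I&\Gamma\\0&\bar H\end{bmatrix},\qquad N=\begin{bmatrix}\Lambda&0\\N_{21}&\bar I\end{bmatrix},\qquad N_{21}=\hat V_+^HW .$$
4. With $f=V^Hr$, minimize $\|f-Gy\|$ and set $x'=x+Z_my$.
5. Select eigenvectors of $G^HGp=\theta G^HNp$. Choose a basis $X$ of their span such that $Q=GX$ has orthonormal columns.
6. Set $Z'=Z_mX$, $W'=W_mX$, $C'=VQ$, and $\Lambda'=Q^HNX$.

The maps $\mathcal M_p$ may be nonlinear and may change at every step. In exact arithmetic $AZ_m=VG$ and $N=V^HW_m$. For a fixed preconditioner $M$ we have $Z=MW$, and the algorithm is GCRO-DR applied to $AM$.

The numbers $\theta$ are the harmonic Ritz values. Which of them are selected plays no role in section 3. We use only that

$$G^HNX=G^HGX\,\Xi\quad\text{for some square matrix }\Xi. \tag{2.1}$$

We denote the last $\ell$ columns of $G$ by $\hat G$, and split $X$ and $Q$ after row $k$:

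$$X=\begin{bmatrix}T\\S\end{bmatrix},\qquad Q=\begin{bmatrix}Q_1\\Q_2\end{bmatrix}.$$

Let $E=AZ-C$ be the error in the recycled relation. If a cycle commits no new error, then $E'=[E,0]X=ET$. An error present after cycle $j$ is therefore multiplied by $T_{j+1}\cdots T_i$ by the end of cycle $i$.

### 2.3. Model of rounding errors

In floating point statements, all symbols denote computed quantities. The identity and zero blocks of $G$ and $N$ are exact. We let $\varepsilon$ be the unit roundoff $u$ times a factor depending only on the dimensions, and we assume

$$\|A\hat Z-V\hat G\|\le\varepsilon(\|A\|\|\hat Z\|+\|V\|\|G\|), \tag{M1}$$

$$\|Z'-Z_mX\|\le\varepsilon\|Z_m\|\|X\|,\qquad \|C'-VQ\|\le\varepsilon\|V\|, \tag{M2}$$

$$\begin{gathered}\|Q^HQ-I\|\le\varepsilon,\qquad \|GX-Q\|\le\varepsilon\|G\|\|X\|,\\ \|GG^\dagger NX-Q\Lambda'\|\le\varepsilon\,\kappa(G)\|N\|\|G^\dagger\| .\end{gathered} \tag{M3}$$

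Conditions (M1) and (M2) are the standard bounds for Gram–Schmidt recurrences and matrix products [11]. They do not require $V$ to be nearly orthonormal.

Condition (M3) holds for the following implementation of step 5 when $\varepsilon\kappa(G)$ is small. Factor $G=Q_GR_G$ by Givens rotations and form $Y=Q_G^HNR_G^{-1}$. Compute a partial Schur form $YP=P\Lambda'$, and set $X=R_G^{-1}P$ and $Q=Q_GP$. The first two bounds are standard. For the third, write

$$Q_G^HNX-P\Lambda'=(Q_G^HN-YR_G)X+Y(R_GX-P)+(YP-P\Lambda').$$

Triangular solves and the Schur decomposition are backward stable, so each term is of order $u\kappa(G)\|N\|\|G^\dagger\|$. Multiplying by $Q_G$ gives the bound, since $\|Q_GQ_G^H-GG^\dagger\|$ is of order $u\kappa(G)$. Forming $\Lambda'$ as $Q^HNX$ changes it by an amount of the same order.

Some results also assume that $W$ is stored and that new vectors are orthogonalized to working accuracy, for example by Householder transformations:

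$$\begin{gathered}\|C^H\hat V_+\|\le\varepsilon,\qquad \|\hat V_+^H\hat V_+-I\|\le\varepsilon,\\ \|N_{21}-\hat V_+^HW\|\le\varepsilon\|W\|,\qquad \|W'-W_mX\|\le\varepsilon\|W_m\|\|X\| .\end{gathered} \tag{M4}$$

Finally, let $r=b-Ax$ be the exact residual of the computed iterate. The computed $f$ holds the coefficients found in step 1 and vanishes beyond position $k+1$. With $\rho_j=\min_t\|f-Gt\|/\|f\|$ in cycle $j$, the standard bounds for steps 1 and 4 are

$$\begin{gathered}\|r-Vf\|\le\varepsilon(\|b\|+\|A\|\|x\|),\qquad \|f-Gy\|\le(\rho_j+\varepsilon\kappa(G))\|f\|,\\ \|x'-x-Z_my\|\le\varepsilon(\|x\|+\|Z_m\|\|y\|).\end{gathered} \tag{M5}$$

## 3. Analysis of FGCRO-DR

### 3.1. Relations between consecutive restarts

The following identity underlies all the bounds of this section.

**Lemma 3.1.** *If steps 5 and 6 are exact, then $G^H(NX-Q\Lambda')=0$ and*

$$\Lambda T=Q_1\Lambda'. \tag{3.1}$$

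*Consequently, if $\Lambda_j$ is nonsingular and $i>j$,*

$$T_{j+1}\cdots T_i=\Lambda_j^{-1}\,Q_1^{(j+1)}\cdots Q_1^{(i)}\,\Lambda_i,\qquad \|T_{j+1}\cdots T_i\|\le\|\Lambda_j^{-1}\|\|\Lambda_i\|. \tag{3.2}$$

*Proof.* Multiplying (2.1) by $X^H$ gives $\Xi=Q^HNX=\Lambda'$, which proves the first claim. The first $k$ rows of $G^H$ are $[I,0]$, and those of $N$ are $[\Lambda,0]$. Hence the first $k$ rows of $G^H(NX-Q\Lambda')=0$ are (3.1). Repeated use of (3.1) and $\|Q_1\|\le1$ gives (3.2). ∎

The amplification thus depends on the two end states and not on the number of cycles between them. To estimate $\Lambda^{-1}$, we first consider a single system.

Call a run a *single-system run* if all operations are exact, except possibly the products with $A$, and if each cycle after the first starts from the nonzero least-squares residual $V(f-Gy)$ of the preceding cycle.

In cycle $j$, let $q$ be a unit vector spanning $\ker G^H$. Its first $k$ entries vanish, and the least-squares residual is a multiple of $Vq$. Put $c_j=|q_{m+1}|$. This is the modulus of the cosine of the last Givens rotation, so the last Arnoldi step of the cycle multiplies the residual norm by $(1-c_j^2)^{1/2}$.

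The next lemma adds a size estimate to the collinearity of harmonic residuals [13], [4, Lemma 2.3].

**Lemma 3.2.** *In a single-system run with $c_1,\dots,c_j>0$, the matrix $\Lambda_j$ is nonsingular. Moreover, there is a vector $g_j$ such that, with the matrices of cycle $j$,*

$$W_j\Lambda_j^{-1}=V(Q+qg_j^H),\qquad |g_j^Ha|\le\frac{\sqrt{1-c_j^2}}{c_j}\,\|Q_2a\|\quad\text{for all }a. \tag{3.3}$$

*Proof.* We use induction. At the start of the cycle, $\Lambda$ is nonsingular and $\operatorname{range}(W)\subset\operatorname{range}([C,v_1])$. This follows from (3.3) for the preceding cycle and is vacuous for the first. Hence $W_m=VN$, the last row of $N$ is zero, and $N$ has full column rank.

By Lemma 3.1, $NX=Q\Lambda'+qh^H$ for some $h$. If $\Lambda'p=0$, the last row gives $h^Hp=0$. Then $NXp=0$, so $p=0$. Thus $\Lambda'$ is nonsingular, and the identity in (3.3) holds with $g_j^H=h^H\Lambda'^{-1}$.

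The last row also gives $c_j|g_j^Ha|=|e_{m+1}^HQa|$. The vector obtained from $Qa$ by setting its first $k$ entries to zero has norm $\|Q_2a\|$ and is orthogonal to $q$. Its last entry therefore has modulus at most $(1-c_j^2)^{1/2}\|Q_2a\|$. ∎

**Proposition 3.3.** *Consider exact arithmetic with a fixed nonsingular preconditioner $M$, and put $B=AM$. Let $i>j\ge1$.*

1. *In a single-system run with $c_1,\dots,c_j>0$, we have $\|T_{j+1}\cdots T_i\|\le\kappa(B)/c_j$.*
2. *If $|v^HBv|\ge\nu\|v\|^2$ for all $v$, with $\nu>0$, then $\|T_{j+1}\cdots T_i\|\le(\|B\|/\nu)^2$ for every sequence of right-hand sides.*

*Proof.* Since $BW=C$, we have $\Lambda=C^HB^{-1}C$ and $\|\Lambda\|\le\|B^{-1}\|$. In the first case (3.3) gives $\|W_j\Lambda_j^{-1}\|\le1/c_j$. Hence $\|\Lambda_j^{-1}\|=\|BW_j\Lambda_j^{-1}\|\le\|B\|/c_j$.

In the second case $\|B^{-1}\|\le1/\nu$. For a unit vector $p$ and $w=Wp$, we have $|p^H\Lambda p|=|w^HBw|\ge\nu/\|B\|^2$. Both claims now follow from (3.2). ∎

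In this setting the kernel of $(I-CC^H)B$ is $\operatorname{range}(W)$. Thus $\Lambda$ is singular exactly when the deflated operator is singular on $\operatorname{range}(C)^\perp$. This is the situation in which deflated GMRES can break down [8], and $\|\Lambda^{-1}\|$ measures proximity to it.

### 3.2. Comparison with FGMRES-DR for inexact products

Let $F_j=A\hat Z-V\hat G$ collect the errors in the products of cycle $j$. FGMRES-DR restarts with a matrix that has orthonormal columns. The error in its Arnoldi-like relation at cycle $i$ is therefore $[F_1,\dots,F_i]$ times a contraction, and its norm is at most $\|[F_1,\dots,F_i]\|$. In that method the role of $W_m$ is played by an orthonormal basis. The next theorem gives nearly the same bound for FGCRO-DR.

**Theorem 3.4.** *Consider a single-system run with arbitrary preconditioning maps and product errors of arbitrary size. If $c_j\ge c$ for all $j<i$, where $0<c\le1$, then in cycle $i$*

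$$\|(AZ_m-VG)y\|\le\frac2c\,\|[F_1,\dots,F_i]\|\,\|W_my\|\qquad\text{for all }y\in\mathbb C^m .$$

*Proof.* Split $y$ into its first $k$ entries $p_{i-1}$ and its remaining entries $d_i$. For $j=i-1,\dots,1$ put

$$p_{j-1}=T_jp_j,\qquad d_j=S_jp_j,\qquad a_j=\Lambda_jp_j,\qquad \alpha_j=\|Q_2^{(j)}a_j\|.$$

Since $E_j=E_{j-1}T_j+F_jS_j$, we have

$$(AZ_m-VG)y=\sum_{j\le i}F_jd_j. \tag{3.4}$$

By (3.1), $a_{j-1}=Q_1^{(j)}a_j$. Hence $\alpha_j^2=\|a_j\|^2-\|a_{j-1}\|^2$, where $a_0$ is empty. Set $\alpha_0=0$ and $\alpha_i=\|(I-C_{i-1}C_{i-1}^H)W_my\|$. As $C_{i-1}^HW_my=a_{i-1}$, we obtain

$$\sum_{j\le i}\alpha_j^2=\|W_my\|^2 .$$

In cycle $j$ we have $\hat Vd_j=W_jp_j-W_{j-1}p_{j-1}$, where $W_ip_i$ is read as $W_my$. Apply $I-C_{j-1}C_{j-1}^H$, which leaves the left-hand side unchanged. By (3.3), the first term on the right then has norm $(\alpha_j^2+|g_j^Ha_j|^2)^{1/2}\le\alpha_j/c$ if $j<i$, and norm $\alpha_i$ if $j=i$. The second term has norm $|g_{j-1}^Ha_{j-1}|\le\alpha_{j-1}/c$.

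Thus $\|d_j\|\le(\alpha_j+\alpha_{j-1})/c$, and $\sum_j\|d_j\|^2\le4\|W_my\|^2/c^2$. The result follows from (3.4). ∎

The theorem has a backward error interpretation. Let $M_{W_m}$ be an equivalent preconditioning matrix in the sense of [4], so that $Z_m=M_{W_m}W_m$. Then $(AM_{W_m}+\delta B)W_m=VG$ holds exactly for a matrix $\delta B$ with $\|\delta B\|\le(2\sqrt i/c)\max_j\|F_j\|$.

### 3.3. Analysis in floating point arithmetic

We now allow rounding errors in every operation, and arbitrary changes of right-hand side.

**Lemma 3.5.** *Assume* (M3) *and that $\Lambda_1,\dots,\Lambda_i$ are nonsingular. Let $Y_1=R_1$ and $Y_j=L_jY_{j-1}T_j+R_j$, where $\|L_j\|\le1+\varepsilon/2$. Then*

$$\|Y_i\|\le e^{i\psi}\,\|\Lambda_i\|\sum_{j\le i}\|\Lambda_j^{-1}\|\|R_j\|,\qquad \psi=\varepsilon+\varepsilon\max_{j\le i}\kappa(G_j)\|N_j\|\|G_j^\dagger\|\|\Lambda_j^{-1}\| .$$

*Proof.* The first $k$ coordinate vectors lie in $\operatorname{range}(G)$, so $[I,0]GG^\dagger=[I,0]$. The first $k$ rows of the last matrix in (M3) are therefore $\Lambda T-Q_1\Lambda'$. As $\|Q_1\|\le1+\varepsilon/2$, this gives

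$$\|\Lambda_{j-1}T_j\Lambda_j^{-1}\|\le1+\psi-\varepsilon/2 .$$

Now iterate

$$Y_j\Lambda_j^{-1}=L_j\,(Y_{j-1}\Lambda_{j-1}^{-1})\,(\Lambda_{j-1}T_j\Lambda_j^{-1})+R_j\Lambda_j^{-1}.\qquad∎$$

Define, with maxima taken over the first $i$ cycles,

$$\mu=\max\big(\|A\|\|Z_m\|+(1+\|V\|)\|G\|\big)\|G^\dagger\|,$$

$$\chi=\Big(\max_j\|\Lambda_j^{-1}\|\Big)\max_j\max\{\|\Lambda_j\|,\|N_j\|\|G_j^\dagger\|\}.$$

**Theorem 3.6.** *Assume* (M1)–(M3) *and $i\varepsilon\mu\chi\le1/4$. Then, for any preconditioning maps and any right-hand sides,*

$$\|AZ_i-C_i\|\le10\,i\,\varepsilon\,\mu\,\chi .$$

*Proof.* Since $\varepsilon\kappa(G)\le1/4$, condition (M3) gives $\|X\|\le2\|G^\dagger\|$. We have the identity

$$E'-ET=A(Z'-Z_mX)+(A\hat Z-V\hat G)S+V(GX-Q)+(VQ-C'). \tag{3.5}$$

Its right-hand side has norm at most

$$2\varepsilon(\|A\|\|Z_m\|+\|V\|\|G\|)\|X\|+\varepsilon\|V\|\le5\varepsilon\mu .$$

Apply Lemma 3.5 with $L_j=I$. Here $\psi\le2\varepsilon\mu\chi$, so $e^{i\psi}<2$. ∎

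This proof uses neither the orthogonality of $V$ nor the accuracy of $N_{21}$. It therefore covers modified Gram–Schmidt, as well as the recurrence of [4, section 4.1.1] that avoids storing $W$.

It remains to exclude a feedback in which the errors inflate $\mu$ and $\chi$. We do so when the preconditioned operator stays near a fixed matrix $B$. Put

$$\delta_j=\|A\hat Z-B\hat V\|\quad\text{in cycle }j,\qquad \sigma_j=j\varepsilon\kappa(A)+\delta_1+\dots+\delta_j .$$

For a fixed preconditioner, $B=AM$ and $\delta_j$ accounts for the errors made in applying $M$. Without preconditioning, $B=A$ and $\delta_j=0$. We scale the problem so that $\|B\|\le1$.

**Theorem 3.7.** *There is an absolute constant $a\ge8$ with the following property. Assume* (M1)–(M4)*, and let $K\ge2$ satisfy*

$$\|B\|\le1,\qquad \|B^{-1}\|\le K,\qquad K^{2a}\sigma_i\le1 .$$

*Assume also one of the following:*

* (a) *$\|\Lambda_j^{-1}\|\le2K$ for $j\le i$;*
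* (b) *$|v^HBv|\ge\|v\|^2/K$ for all $v$.*

*Then* (a) *holds in either case and, for every sequence of right-hand sides,*

$$\|AZ_j-C_j\|\le K^a\,j\,\varepsilon\,\kappa(A)\qquad(j\le i).$$

*Proof.* We write $O_K(t)$ for a quantity of norm at most $K^bt$, where $b$ is an absolute constant independent of $a$ and of the cycle. The constant $a$ is chosen last. Besides $E_j$ we follow the defects

$$\tilde E_j=BW_j-C_j,\qquad \Delta_j=\Lambda_j-C_j^HW_j,\qquad \Omega_j=C_j^HC_j-I .$$

Call a state *regular* if all four defects have norm at most $\eta=K^{-12}$. The empty state is regular. For large $a$, both $\varepsilon\kappa(A)$ and $\delta_j$ are as small a fraction of $\eta$ as we wish. The proof has three parts.

*Part I: a cycle that starts from a regular state is well conditioned.* From $W=B^{-1}(C+\tilde E)$ we get $\|W\|\le2K$ and $\|\Lambda\|\le3K$. In case (b), take a unit vector $p$ and put $w=Wp$. Then $\|w\|\ge\|Bw\|\ge1-2\eta$, and

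$$|p^H\Lambda p|=|(Bw-\tilde Ep)^Hw+p^H\Delta p|\ge\frac{\|w\|^2}{K}-\eta\|w\|-\eta\ge\frac1{2K}.$$

So $\|\Lambda^{-1}\|\le2K$ in both cases.

By (M4), $\|V^HV-I\|\le3\eta$. The definitions of $E$ and $\delta_j$ give $\|Z_m\|\le3\|A^{-1}\|$. Condition (M1) then yields

$$\|\hat G\|\le2,\qquad \|G\|\le3,\qquad \|B\hat V-V\hat G\|\le\delta_j+7\varepsilon\kappa(A)\le\eta. \tag{3.6}$$

Next, $\|N_{21}\|\le3K$ and $\|N\|\le7K$. The block triangular matrix $N$ has a left inverse of norm at most $2K+6K^2+1\le8K^2$. By (M4),

$$N=V^HW_m+\begin{bmatrix}\Delta&0\\0&0\end{bmatrix}+R,\qquad\|R\|\le3K\varepsilon. \tag{3.7}$$

It follows that $\sigma_{\min}(W_m)\ge1/(16K^2)$. Since $\|BW_m-VG\|\le2\eta$, we obtain $\sigma_{\min}(G)\ge1/(32K^3)$. By (M3), the matrices $X$ and $\Lambda'$ are $O_K(1)$.

*Part II: recurrences for the defects.* For a cycle that starts from a regular state, we claim that

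$$\begin{aligned}E'&=ET+O_K(\varepsilon\kappa(A)),&\tilde E'&=\tilde ET+O_K(\delta_j+\varepsilon\kappa(A)),\\ \Delta'&=Q_1^H\Delta T+O_K(\varepsilon),&\Omega'&=Q_1^H\Omega Q_1+O_K(\varepsilon).\end{aligned} \tag{3.8}$$

The first relation is (3.5). The second is the same identity with $B,W,\hat V$ in place of $A,Z,\hat Z$, combined with (3.6).

For the third, (M3) gives $GG^\dagger Q=Q+O_K(\varepsilon)$ and hence $\Lambda'=Q^HNX+O_K(\varepsilon)$. Also $C'^HW'=Q^HV^HW_mX+O_K(\varepsilon)$. Subtract these relations and use (3.7).

The fourth follows from $C'=VQ+O_K(\varepsilon)$ and $V^HV=I+\operatorname{diag}(\Omega,0)+O_K(\varepsilon)$.

*Part III: induction.* Suppose that states $0,\dots,j$ are regular, with $j\le i$. By Part I, $\Lambda_1^{\pm1},\dots,\Lambda_j^{\pm1}$ are $O_K(1)$. In Lemma 3.5, applied to the first $j$ cycles, we thus have $\psi=O_K(\varepsilon)$, and $e^{j\psi}\le2$ for large $a$. Apply that lemma to the first three recurrences in (3.8), and sum the fourth directly. This gives

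$$E_j=O_K(j\varepsilon\kappa(A)),\qquad \tilde E_j=O_K(\sigma_j),\qquad \Delta_j,\ \Omega_j=O_K(j\varepsilon). \tag{3.9}$$

The exponents here come from regularity alone, so they do not depend on $j$.

If $j<i$, one more use of (3.8), with $T_{j+1}=O_K(1)$, shows that all defects of state $j+1$ are $O_K(\sigma_i)$. For large $a$ they are at most $\eta$. Hence all states up to $i$ are regular, and (3.9) holds for every $j\le i$. ∎

#### 3.3.1. First consequence of Theorem 3.7: limiting accuracy

Once (3.9) is available, the usual argument for iterative refinement [2, 11] applies. We enlarge $a$ if necessary.

**Corollary 3.8.** *Assume the hypotheses of Theorem 3.7 and* (M5). *Let $x_*$ be the solution of the system treated in cycle $j\le i$. Then*

$$\|b-Ax'\|\le\big(\rho_j+K^aj\varepsilon\kappa(A)\big)\|b-Ax\|+8\varepsilon\|A\|\|x_*\|. \tag{3.10}$$

*Suppose that $t$ consecutive cycles among the first $i$ are applied to this system, starting from $x^{(0)}$. Let $\rho$ be the largest of their factors $\rho_j$. If $K^ai\varepsilon\kappa(A)\le(1-\rho)/2$, then*

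$$\|b-Ax^{(t)}\|\le\Big(\frac{1+\rho}2\Big)^t\|b-Ax^{(0)}\|+\frac{16\,\varepsilon}{1-\rho}\,\|A\|\|x_*\|. \tag{3.11}$$

*In case* (b) *this condition holds automatically, and $\rho\le1-1/(32K^2)$.*

*Proof.* Put $\beta=\|b\|+\|A\|\|x\|$ and write

$$b-Ax'=(r-Vf)+V(f-Gy)-(AZ_m-VG)y-A(x'-x-Z_my).$$

By (3.9), the singular values of $V$ are $1+O_K(j\varepsilon)$, and $AZ_m-VG=O_K(j\varepsilon\kappa(A))$. By (M5), $y=O_K(\|f\|)$ and $\|Vf\|\le\|r\|+\varepsilon\beta$. Therefore

$$\|b-Ax'\|\le\big(\rho_j+O_K(j\varepsilon\kappa(A))\big)\|r\|+4\varepsilon\beta .$$

Since $\beta\le2\|A\|\|x_*\|+\kappa(A)\|r\|$, we obtain (3.10). Summing a geometric series gives (3.11).

In case (b) we use the classical one-step field of values estimate. By (3.6) and (M4), the leading entry of $\bar H$ has modulus at least $1/(2K)$, while $\|\bar He_1\|\le2$. Minimizing over the first $k+1$ columns of $G$ already gives $\rho_j^2\le1-1/(16K^2)$. Finally, $K^ai\varepsilon\kappa(A)\le K^{-8}\le1/(64K^2)$. ∎

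The limiting normwise backward error is thus of order $\varepsilon/(1-\rho)$. The errors inherited from earlier systems affect the rate in (3.10) slightly, but they do not enter its additive term.

#### 3.3.2. About GCRO-DR and GMRES-DR

The equivalence of GCRO-DR and GMRES-DR in [4, Corollary 3.8] rests on the inclusion $\operatorname{range}(BW)\subset\operatorname{range}([W,v_1])$. GMRES-DR builds this inclusion into its data structure, whereas GCRO-DR never enforces it. We show that it survives rounding errors.

Let $s_j$ be the distance from the vector $Vq$ of cycle $j$ to the space $\operatorname{range}([C_j,v_1])$ of cycle $j+1$. It measures how far the new starting residual deviates from the least-squares residual. It is not expected to be small when the right-hand side changes.

**Corollary 3.9.** *Assume the hypotheses of Theorem 3.7, and let $\zeta=\sigma_i+i^2\varepsilon+\sum_{j<i}s_j$ satisfy $K^{2a}\zeta\le1$. Then in cycle $i\ge2$ there are $\tilde W$ and $\tilde B$ such that $\|\tilde W-W\|\le K^a\zeta$, $\|\tilde B-B\|\le K^a\zeta$, and*

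$$\tilde B[\tilde W,\hat V]=VG,\qquad \operatorname{range}(\tilde B\tilde W)\subset\operatorname{range}([\tilde W,v_1]),$$

$$\operatorname{range}([\tilde W,\hat V])=\operatorname{range}(\tilde W)+\mathcal K_\ell(\tilde B,v_1).$$

*Proof.* Let $\Pi_j$ be the orthogonal projector onto $\operatorname{range}(V)^\perp$ in cycle $j$, and put $D_j=\Pi_jW_j$. By (3.7) and (3.9), $W_j-D_j=VNX+O_K(j\varepsilon)$. Since $I=GG^\dagger+qq^H$, condition (M3) gives

$$W_j=C_j\Lambda_j+(Vq)(q^HNX)+D_j+O_K(j\varepsilon). \tag{3.12}$$

The projector $\Pi_{j+1}$ annihilates $C_j$ and the Arnoldi vectors of cycle $j+1$. Hence

$$D_{j+1}=\Pi_{j+1}D_jT_{j+1}+O_K(s_j+j\varepsilon),\qquad D_1=O_K(\varepsilon).$$

Lemma 3.5 yields $D_{i-1}=O_K(\zeta)$.

In cycle $i$, let $\tilde W$ be the orthogonal projection of $W$ onto $\operatorname{range}([C,v_1])$. By (3.12), $\tilde W-W=O_K(\zeta)$. For large $a$, the matrix $\tilde W_m=[\tilde W,\hat V]$ therefore has smallest singular value at least $1/(32K^2)$. Define

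$$\tilde B=B+(VG-B\tilde W_m)\tilde W_m^\dagger .$$

Then $\tilde B\tilde W_m=VG$, and $\tilde B-B=O_K(\zeta)$ by (3.6) and (3.9).

In particular $\tilde B\tilde W=C$. Comparing dimensions gives $\operatorname{range}([\tilde W,v_1])=\operatorname{range}([C,v_1])$, which proves the inclusion. For $p\le\ell$, the Hessenberg form of $\bar H$ shows by induction that $\tilde B^{p-1}v_1$ is a combination of the columns of $[\tilde W,v_1,\dots,v_p]$ with a nonzero coefficient of $v_p$. This proves the last equality. ∎

## 4. Further features: other restarting rules

### 4.1. A characterization of harmonic Ritz subspaces

In exact arithmetic, any $X$ for which $Q=GX$ has orthonormal columns preserves $AZ=C$. This freedom is a main attraction of GCRO-type methods [6, 18]. However, only harmonic Ritz subspaces give a contraction regardless of where the old space lies within $\operatorname{range}(AZ_m)$.

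**Proposition 4.1.** *In exact arithmetic, let $X$ be any such matrix with $\Lambda'$ nonsingular, and put $\gamma=\|GG^\dagger NX\Lambda'^{-1}-Q\|$. Then $\Lambda T\Lambda'^{-1}=C^HW'\Lambda'^{-1}$, and*

$$\max_{\tilde C}\|\tilde C^HW'\Lambda'^{-1}\|=\sqrt{1+\gamma^2},$$

*where $\tilde C$ ranges over the matrices with $k$ orthonormal columns in $\operatorname{range}(AZ_m)$. The maximum equals one if and only if* (2.1) *holds.*

*Proof.* The first identity follows from $W'=WT+\hat VS$ and $C^H\hat V=0$. The orthogonal projection of $W'\Lambda'^{-1}$ onto $\operatorname{range}(AZ_m)$ is $VY$, where $Y=GG^\dagger NX\Lambda'^{-1}$. The maximum is therefore $\|Y\|$. Since $Q^HY=I$, we have $Y^HY=I+(Y-Q)^H(Y-Q)$. Finally, $Y=Q$ is equivalent to (2.1). ∎

### 4.2. Exponential growth on sequences of linear systems

We now take $k=\ell=1$ and replace step 5 by one of the following rules. In the last three, the value $\theta$ of smallest modulus is selected.

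* **(R1)** Retain the last correction, as in truncated GCRO and in the simplified GCROT method [6, 10].
* **(R2)** Replace $W_m$ by $V_m=[C,\hat V]$, that is, solve $G^HGp=\theta G^HV^HV_mp$.
* **(R3)** Retain a Ritz vector, that is, solve $Z_m^HVGp=\theta Z_m^HZ_mp$.
* **(R4)** Replace $W_m$ by $Z_m$, that is, solve $G^HGp=\theta G^HV^HZ_mp$. This gives harmonic Ritz vectors of the unpreconditioned matrix.

These rules are not new; see [3] for alternative formulations of the projected eigenvalue problem.

**Theorem 4.2.** *Fix a relative residual tolerance in $(0,1)$. For each rule there are real $3\times3$ matrices $A$ and $M$, a starting pair with $Az=c$, and a sequence of right-hand sides of period three with the following properties.*

*The matrix $AM$ is normal with positive definite symmetric part, and $M=I$ except for* (R4). *In exact arithmetic, each system reaches the tolerance in one cycle from a zero initial guess. Moreover,*

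$$|T_1\cdots T_i|=g^i,\qquad g=\tfrac32,\ 2,\ \tfrac53,\ 2\quad\text{for (R1), (R2), (R3), (R4), respectively.}$$

*Suppose that $z$ is replaced by $z+d$ and that one exact cycle is applied to each system. Then $\|E_i\|=g^i\|Ad\|$ for* (R1) *and* (R2). *For* (R3) *and* (R4)*, $\|E_i\|=(g^i+o(1))\|Ad\|$ as $d\to0$ with $i$ fixed.*

*Proof.* Let $U$ be the cyclic permutation with $Ue_1=e_2$, $Ue_2=e_3$, and $Ue_3=e_1$. The matrices $A$ and $M$ below are circulant, so they are normal and commute with $U$. We take $b_j=U^{j-1}b_1$. It then suffices to show that the first cycle maps $(z,c)$ to $(Uz,Uc)$ with $|T|=g$. Put $w=(1,1,-1)^T$, so that $w^Tw=3$ and $w^TUw=-1$.

*Rule* (R1). Take $A=2I+3U^T$, whose symmetric part has eigenvalues $5,\frac12,\frac12$. Let $c=e_1$ and $b_1=v_1=e_2$. Then $Av_1=3c+2v_1$, so the cycle finds the exact solution $(v_1-3z)/2$. This vector is retained, which gives $c'=e_2$ and $T=-3/2$.

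*Rule* (R2). Take $A=A_2=(U+2I)(6U+2I)^{-1}$. Its eigenvalues have real parts $\frac38,\frac3{28},\frac3{28}$. Let $c=w/\sqrt3$ and $b_1=v_1=(3U+I)c/\sqrt8$, a unit vector orthogonal to $c$. Then

$$Av_1=\frac5{6\sqrt8}\,c+\frac16\,v_1,$$

so the system is solved exactly. The values of $\theta$ are $1$ and $1/6$. The second gives

$$Q=\Big(-\frac13,\frac{\sqrt8}3,0\Big)^T,\qquad X=(-2,\,2\sqrt8)^T .$$

Hence $c'=Uc$ and $T=-2$.

*Rule* (R3). Take $A=A_3=2I+3U+3\mathbf 1\mathbf 1^T$, where $\mathbf 1=(1,1,1)^T$. Its symmetric part has eigenvalues $14,\frac12,\frac12$. We have $Aw=(2,8,4)^T$. Let

$$z=w/\sqrt{84},\qquad c=Az,\qquad v_1=(-4,-1,4)^T/\sqrt{33}.$$

Then $v_1\perp c$, and $Uw=\frac53w+\frac23(-4,-1,4)^T$. The search space is thus spanned by $w$ and $Uw$. In this basis the Ritz pencil is

$$\begin{bmatrix}6&-2\\10&6\end{bmatrix}-\theta\begin{bmatrix}3&-1\\-1&3\end{bmatrix}.$$

Its eigenvalues are $2$ and $7/2$, and the Ritz vector for $2$ is $Uw$. Hence $z'=Uz$ and $T=5/3$. Choose $b_1=c+\tau v_1$, with $\tau/\sqrt{1+\tau^2}$ slightly above the tolerance. Since $v_1^TAv_1>0$, the Arnoldi step strictly reduces the projected residual, and one cycle reaches the tolerance.

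*Rule* (R4). Take $A=(15I-A_3)^{-1}$ and $M=A^{-1}A_2$, with $c$ and $b_1$ as for (R2). Then $AM=A_2$, the matrix $G$ is the same as for (R2), and $\operatorname{range}(AZ_m)=\operatorname{span}\{w,Uw\}$. The numbers $1/\theta$ are the Ritz values of $A^{-1}$ on this space. By the preceding computation they are $13$, with Ritz vector $Uw$, and $23/2$. The rule selects $c'=Uc$, and again $T=-2$.

Finally, the perturbed run satisfies $E_i=(Ad)\,T_1\cdots T_i$ with its own factors $T_j$. Under (R1) and (R2) these factors do not depend on $z$. Under (R3) and (R4) their moduli depend continuously on $d$, because the two values of $\theta$ have different moduli. ∎

For (R1), the solution returned for the $i$th system has error $(-3/2)^id$, although its least-squares residual is zero. An initial error of $10^{-16}$ exceeds one after 91 systems, unless the true residual is used to trigger further cycles. For the rule of Algorithm 1 on the same four examples, the estimate in Proposition 3.3 bounds the amplification independently of $i$.

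## 5. Conclusion and perspectives

Harmonic Ritz vectors are retained in GCRO-DR because they approximate eigenvectors. We have shown that they also control the propagation of errors. By (3.1), every restart is a contraction once the recycled basis is normalized by $\Lambda=C^HW$. In the flexible method this property depends on the basis $W_m$ introduced in [4], and it fails for $V_m$ and $Z_m$. Under the assumptions of Theorem 3.7, the relation $AZ=C$ can be carried through a long sequence of systems without being recomputed. Condition (a) of that theorem can be monitored in $O(k^3)$ operations per cycle.

The powers of $K$ have not been optimized, and our results do not quantify the acceleration produced by deflation. For strongly varying preconditioners, the quantities $\mu$ and $\chi$ of Theorem 3.6 can be estimated during the computation, but we have not bounded them a priori. Doing so for inner GMRES iterations, and extending the analysis to block variants, are natural next steps.
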